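# Many Trials, One Map: Label-Free Causal Inference When Prediction Error Depends on an Unknown Feature of the Image

Claude

*Autonomous unpublished manuscript*

## Abstract

Wealth maps predicted from satellite images can be corrected for attenuation without new surveys, provided that treatment is unrelated to the prediction once true wealth is known. This condition can fail, even under randomization, when images show causes of wealth as well as its consequences. We allow it to fail through an unknown, unlabeled $d$-dimensional feature of the image, and ask how many unlabeled trial arms are needed to recover treatment effects. The answer is exactly $d+1$. With $d$ generic arms, the data are compatible with any mean outcomes inside the range of the outcome. With $d+1$, the feature and every arm's outcome distribution are identified, with no parametric model for the feature or for the effects. One corrected map is then unbiased for all later trials that share the feature. The result covers the Gaussian Berkson model, exponential-family predictive distributions, and outcomes with finitely many levels. For the Berkson model we give a consistent estimator. When effects are homogeneous, one trial suffices and the correction has a closed form.

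## Introduction

Machine learning models trained on Earth observation data offer a cheap substitute for household surveys, but their predictions attenuate treatment effects. Pettersson, Jerzak, and Daoud (2025) proposed correcting the predictions once, upstream, and reusing them across evaluations: *one map, many trials*. Their Linear Calibration Correction (LCC) and Tweedie's correction assume *nondifferential* error. That is, the prediction $\hat Y$ must be independent of the treatment $A$ given the true outcome $Y$.

Images, however, show soil, rainfall, and roads as well as roofs. Take a treated village and a control village that end up equally wealthy. If the treatment works, the treated village probably has worse geography, and the model sees this. Reich (2026) argues on similar grounds that undoing shrinkage will not generally recover treatment effects. Aiken et al. (2025) document a trial in which predicted outcomes miss effects found by surveys.

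If the responsible features were known, one could condition on them. But they are unlabeled and entangled with the rest of the image, and conditioning on the whole image leaves no signal about the outcome.

We show that the trials themselves reveal what to condition on, without any downstream outcomes. Our main result (Theorem 2) is an all-or-nothing threshold at $d+1$ arms, where $d$ is the dimension of the unknown feature. Past the threshold, the one-map paradigm is restored (Proposition 4). We also give an estimator (Proposition 5) and a one-trial formula for homogeneous effects (Proposition 6).

## 1 Problem Setup & Related Work

Prediction-Powered Inference (Angelopoulos et al. 2023) tolerates arbitrary errors but needs downstream labels. Label-free methods instead assume that the law of the image given the outcome is stable (Lee, Ma, and Zhao 2023), possibly after conditioning on recorded variables (Rambachan, Singh, and Viviano 2024). Von Kügelgen, Mey, and Loog (2019) combine cause and effect features, with the split between them known.

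The closest model to ours is *sparse joint shift*. Chen, Zaharia, and Zou (2022) let the label and a few coordinates of the input shift together. Tasche (2023) replaces the coordinates by a general feature; for discrete outcomes, our invariance condition is his. His Theorem 4.7 shows that two candidate features give the same answer if a rank condition holds given *both*. That condition fails when the two features jointly determine the prediction, so it cannot exclude all rivals to an unknown nonlinear feature.

Latent-variable approaches to domain adaptation also count environments (Kong et al. 2022; Li et al. 2023; Ng et al. 2026). They use several labeled domains and compare smooth generative models. We use one labeled population and allow every measurable rival feature.

**Setup.** The upstream team knows the joint law $P$ of an image $\mathbf X$ (or an embedding of it) and an integrable real outcome $Y$. Unmarked expectations refer to $P$. Downstream there are $S$ *arms*, with laws $Q_1,\dots,Q_S$ and means $\mu_s=\mathbb E_{Q_s}[Y]$. In a randomized trial whose controls follow $P$, the average treatment effect is $\mu_s-\mathbb E[Y]$. Any other control group counts as a further arm.

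Only images are observed downstream. The information they carry is the vector of likelihood ratios
$$L=(L_1,\dots,L_S),\qquad L_s=\frac{dQ_s^{\mathbf X}}{dP^{\mathbf X}}(\mathbf X).$$
A classifier trained to tell the arms from the upstream population estimates $L$. Roberts et al. (2022) use such a classifier under label shift.

We assume that the predictive distribution has a finite-dimensional summary.

**(A1)** There are a statistic $M$ of $\mathbf X$, with values in a connected open set $\mathcal M\subset\mathbb R^k$, and mutually absolutely continuous laws $\Pi_m$, such that $Y\mid\mathbf X\sim\Pi_M$. Call a function $b$ *admissible* if it is integrable under every $\Pi_m$. For admissible $b$, the function $\bar b(m)=\int b\,d\Pi_m$ is real-analytic, and it vanishes identically only if $b=0$ almost everywhere.

This holds for full-rank exponential families whose sufficient statistic determines $y$ (Lehmann and Romano 2005, Theorems 2.7.1 and 4.3.1). Two cases matter most.

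- *Berkson case:* $M=\hat Y$ and $Y=\hat Y+\varepsilon$, with $\varepsilon\sim\mathcal N(0,\sigma^2)$ independent of the image.
- *Discrete case:* $Y$ has $k+1$ levels, and $M$ lists the conditional probabilities of $k$ of them. Here (A1) only asks that all $k+1$ probabilities be positive.

**Definition.** An *explanation* of the data is a pair $(C,w)$. The *context* $C$ is a measurable function of $\mathbf X$ with values in any standard Borel space. The *weights* $w_s(y,c)\ge0$ are measurable, and admissible in $y$. We require that

1. $M$ has a Lebesgue density given $C$;
2. $\mathbb E[w_s(Y,C)\mid\mathbf X]=L_s$ for every $s$.

The arms of the explanation are $dQ_s=w_s(Y,C)\,dP$.

Thus the law of the image given $(Y,C)$ is shared by all arms, while the law of $(Y,C)$ may change freely. The context can contain causes of wealth, confounders, and visible traces of the intervention. A constant context gives nondifferential error. Condition 1 says that the context does not pin down the prediction. Without it, $C=\mathbf X$ would explain anything.

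**(A2)** The true context takes values in $[0,1]^d$, $d\ge1$, and satisfies condition 1. For some bounded $b_0$ with $b_0(Y)$ not almost surely constant, $f(c)=\mathbb E[b_0(Y)\mid C=c]$ is $C^1$ on the cube.

**Generic arms.** Duplicating a trial adds no information, so a counting theorem must exclude coincidences. Start from *any* weights $w_s^0$ that have mean one, are bounded away from zero, and are $C^1$ as maps from $c$ to bounded functions of $y$. Perturb them to
$$w_s(y,c)=w_s^0(y,c)+\xi_s(c)\{b_0(y)-f(c)\},\tag{1}$$
where, for a fixed $\alpha>1$,
$$\xi_s(c)=\zeta_{s0}+\sum_{i=1}^d\zeta_{si}c_i+\sum_{j\ge1}2^{-\alpha j}\sum_{z\in\{0,\dots,2^j\}^d}\zeta_{sjz}\,\phi(2^jc-z).\tag{2}$$
The $\zeta$'s are independent and uniform on $[-\lambda,\lambda]$. The smooth bump $\phi$ equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. Any $\lambda>0$ small enough to keep $w_s$ bounded away from zero will do.

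In the discrete case, one may instead take $\xi_s$ to be a polynomial of degree $(d+1)(k+1)+1$ with such coefficients.

The perturbation is arbitrarily small, has all derivatives of order below $\alpha$, and leaves each arm's distribution of $C$ unchanged. A statement holds for *generic* arms if it holds for almost every $\xi$. Rival explanations are not required to be generic or smooth.

## 2 Debiasing Methods

We first show how the existing corrections fail, and then how unlabeled trials repair them.

### Existing Debiasing Methods (LCC, Tweedie)

LCC inverts the linear regression of $\hat Y$ on $Y$. Tweedie's correction replaces $\hat Y$ by $\hat Y-\sigma^2(\log p_{\hat Y})'(\hat Y)$. The following example makes Reich's concern exact.

**Proposition 1 (Attenuation after correction).** *Let $Y=C+U+\tau A$, and let the image be an invertible function of $(C,W)$, where $W=Y+\nu$. Here $C,U,\nu$ are independent centered Gaussians, $A$ is randomized, and $A=0$ upstream. Put $\kappa=\operatorname{Var}U/\operatorname{Var}(U+\nu)$. The Berkson model holds exactly, yet both corrections estimate $\kappa\tau/R^2$, where $R^2=\operatorname{Var}\hat Y/\operatorname{Var}Y$.*

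*Proof.* We have $\hat Y=C+\kappa(W-C)$, with a Gaussian residual independent of the image. Both corrections equal $\hat Y/R^2$. Treatment adds $\tau$ to $W$ and leaves $C$ unchanged. ∎

With variances $3$, $1$, and $9$, the map has $R^2=0.775$. The corrected map has calibration slope exactly one upstream, and it recovers 13% of the effect.

### Learning the Context from Many Trials

To see why trials help, take a binary outcome with $f(C)=\mathbb E[Y\mid C]$. Suppose arm $s$ preserves the law of $C$ and has conditional effect $\tau_s(C)$. Then
$$L_s-1=\tau_s(C)\,\frac{M-f(C)}{f(C)\{1-f(C)\}},\qquad\text{so}\qquad\frac{L_s-1}{L_1-1}=\frac{\tau_s(C)}{\tau_1(C)}.$$
The ratio is observable and depends on the context alone.

For the general case, write
$$u(m,c)=\int w(y,c)\,\Pi_m(dy)\in\mathbb R^S,\qquad\Sigma=\{(m,u(m,c)):m\in\mathcal M,\ c\in[0,1]^d\}.$$
Since $L=u(M,C)$, the observable point $(M,L)$ lies on $\Sigma$. Each context contributes one *leaf*, the graph of $u(\cdot,c)$, and by (A1) a leaf determines its weights. The question is whether $\Sigma$ can be divided into leaves in more than one way.

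**Theorem 2 (All or nothing at $d+1$ arms).** *Assume (A1) and (A2).*

*(a) Suppose that $d+1$ of the arms are generic. Any others may have arbitrary weights with context $C$. Then every explanation $(C',w')$ of the data has the true arms $Q_1,\dots,Q_S$. Moreover, $C$ is almost surely a function of $C'$. Hence $C$ is identified, up to relabeling, as the coarsest context that explains the data.*

*(b) Suppose that there are $S\le d$ arms, all generic, and that $C$ has a density. Let $I$ be the interior of the convex hull of the support of $Y$. Then every vector in $I^S$ is the vector of arm means of some explanation. That explanation can be taken to have an $S$-dimensional context and weights bounded away from $0$ and $\infty$.*

*Proof sketch.* When $S\le d$, the points $(M,L)$ fill a solid region, which can be sliced into leaves at will. When $S=d+1$, they lie on a hypersurface. Along a rival leaf, the first $d$ arms dictate which true contexts are crossed. The last arm must then match at all of these contexts at once, which has probability zero unless the rival leaf is a true one. Appendices A and B give the full proof.

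**Remark.** The analyst need not know $d$. The law of $(M,L)$ is singular in case (a) and has a density in case (b), so the observable distribution shows which case applies.

Call an explanation *balanced* if $\mathbb E[w_s\mid C]=1$ for all $s$, as when treatment is randomized and does not affect the context. The rivals in part (b) need not be balanced. Restricting to balanced rivals does not, in general, lower the threshold.

**Proposition 3 (Randomization does not lower the count).** *Let $Y$ be binary with $b_0(y)=y$, and let $1\le S\le d$ generic arms be balanced. Suppose that $\nabla f(c_0)\neq0$ at an interior point $c_0$, and that $(M,C)$ has a density bounded away from zero near $(f(c_0),c_0)$. Suppose also that the image contains a uniform variable independent of $(M,C)$, such as pixel noise. Then some balanced explanation has a different value of $\mu_1$.*

The proof is in Appendix C.

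### One Map for All Later Trials

Once the context is identified, we can apply the calibration identity of Pettersson et al. within it. In the Berkson case, suppose that the density $p(\cdot\mid c)$ of $\hat Y$ given $C=c$ is absolutely continuous with integrable derivative, and set
$$\widetilde Y=\hat Y-\sigma^2\,\partial_{\hat y}\log p(\hat Y\mid C).$$
In the discrete case, let $\pi$ be the vector of probabilities $P(Y=y_j\mid\mathbf X)$, let $G=\mathbb E[\pi\pi^\top\mid C]$, and set
$$\widetilde Y=\sum_j y_j\,\mathbb E[\pi_j\mid C]\,(G^{-1}\pi)_j .$$

**Proposition 4 (Calibration within contexts).** *Under Theorem 2(a), the map $\widetilde Y$ is identified and $\mathbb E[\widetilde Y\mid Y,C]=Y$. Consequently $\mathbb E_Q[\widetilde Y]=\mathbb E_Q[Y]$ for every arm $dQ=w(Y,C)\,dP$ under which $\widetilde Y$ is integrable.*

*Proof.* Both formulas are unchanged by relabeling $C$. In the Berkson case, with $\varphi$ the $\mathcal N(0,\sigma^2)$ density,
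$$\int\{(m-y)p(m\mid c)-\sigma^2p'(m\mid c)\}\varphi(y-m)\,dm=-\sigma^2\!\int\partial_m\{p(m\mid c)\varphi(y-m)\}\,dm=0.$$
In the discrete case, $G$ is invertible by condition 1, and $\mathbb E[\pi\mid Y=y_j,C]$ is the $j$th column of $G$ divided by $\mathbb E[\pi_j\mid C]$. Finally, $Q$ and $P$ share the law of $\mathbf X$ given $(Y,C)$. ∎

### Estimation from Two Black Boxes

In the Berkson case, differentiating the Gaussian density gives
$$\mu_s=\mathbb E[\hat YL_s]+\sigma^2\,\mathbb E[D_s],\qquad D=\partial_mu(\hat Y,C).\tag{3}$$
The first term is the naive estimate, and the correction is $\sigma^2$ times the average slope of the leaves. This slope can be estimated from the wealth model and the arm classifier, without constructing $C$.

Suppose that fitted functions $(\hat M,\hat L)$, trained on separate data and treated as fixed, are uniformly within $\epsilon_n$ of $(M,L)$. Evaluate them on $n$ independent unlabeled images from $P$ to obtain a point cloud. Fix an integer $\ell$ and a bound $B$. Let $N=S\ell^2+1$, and let $h$ be the power of two with $\epsilon_n\le h^\ell<2^\ell\epsilon_n$.

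For each image, seek a polynomial $p:\mathbb R\to\mathbb R^S$, of degree below $\ell$ and with coefficients bounded by $B$, such that

- $p(0)=\hat L$;
- each point $(\hat M+ih,\,p(ih))$, $1\le i\le N\ell$, lies within $Bh^\ell$ of the cloud.

Put $\hat D=p'(0)$ for the lexicographically first solution, and $\hat D=0$ if there is none. Let $\hat\mu_s$ be the sample average of $\hat M\hat L_s+\sigma^2\hat D_s$.

**Proposition 5 (Stability and consistency).** *In the Berkson case, take $S=d+1$ generic arms. Suppose that $(M,C)$ has a density bounded away from zero on compact subsets of $\mathbb R\times[0,1]^d$. Let $n^{-1/(d+2)}\le\epsilon_n\to0$, let $\ell>2\alpha$, and let $B$ be large enough. Then, almost surely and for almost every image,*
$$|\hat D-D|=O\big(\epsilon_n^{\,1/\alpha-2/\ell}\big),$$
*with a constant depending on the image. Moreover, $\hat\mu_s\to\mu_s$ in probability.*

The proof is in Appendix D.

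### One Trial Under Homogeneous Effects

The threshold is the price of unrestricted heterogeneity. Suppose instead that controls follow $P$ and that the treated arm satisfies
$$\frac{dQ}{dP}=\frac{e^{\theta Y}}{\mathbb E[e^{\theta Y}\mid C]},\tag{4}$$
for an unknown $\theta$ and an unknown context of *any* dimension. This includes $Y=f(C)+U+\tau A$ with independent Gaussian $U$ and arbitrary $f$. It also includes binary outcomes with a constant conditional odds ratio.

Model (4) is a factorizable joint shift (He, Yang, and Wang 2022), a class that is not identified in general (Tasche 2022). Balance supplies the missing equation. Let
$$\hat\tau=\mathbb E_Q[\hat Y]-\mathbb E[\hat Y],\qquad J=\mathbb E_Q[\log L]-\mathbb E[\log L]$$
be the naive effect and the symmetrized Kullback–Leibler divergence between treated and control images.

**Proposition 6 (Divergence correction).** *Assume (4) with $L\not\equiv1$. In the Berkson case, if $\hat Y$ and $\log L$ are integrable in both arms, the treatment effect is*
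$$\boxed{\ \tau=\hat\tau+\sigma^2J/\hat\tau\ }$$
*For a binary outcome, with no model for the images,*
$$e^\theta=\frac{\mathbb E[(1-Y)(1/L-1)]}{\mathbb E[Y(1-1/L)]},\qquad\mathbb E_Q[Y]=\mathbb E_Q\!\left[\frac{e^\theta M}{1-M+e^\theta M}\right].$$

*Proof.* We have $L=\mathbb E[e^{\theta Y}\mid\mathbf X]/\mathbb E[e^{\theta Y}\mid C]$, and $C$ has the same law in both arms.

In the Berkson case, $\log L-\theta\hat Y$ is a function of $C$, so $\theta\hat\tau=J>0$. Under $Q$ we have $Y\mid\mathbf X\sim\mathcal N(\hat Y+\theta\sigma^2,\sigma^2)$, so $\tau=\hat\tau+\theta\sigma^2$.

In the binary case, conditioning on $\mathbf X$ gives $\mathbb E[e^{\theta Y}(1/L-1)]=0$, which is linear in $e^\theta$. If the displayed denominator vanished, so would the numerator. Then $\mathbb E[1/L]=1=\mathbb E[L]$, and Jensen's inequality would force $L\equiv1$. The last formula is Bayes' rule. ∎

In the numerical example above, $\hat\tau=\tau/10$, $\sigma^2=0.9$, and $J=\tau^2/10$. The formula returns $\tau$ exactly, without being told which part of the image is geography. Under (4), it therefore gives the captured fraction $\hat\tau/\tau$ from unlabeled trial images. Reich (2026) approximates that fraction using labeled panel data.

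## 3 Discussion and Conclusion

Label-free causal inference requires neither nondifferential error nor knowledge of the features that make the error differential. It is enough that the generic arms outnumber the dimensions of those features. This gives downstream teams a reason to pool their treatment assignments, even when none of them has measured an outcome.

Three limitations remain. First, the context must be readable from the image, and $M$ must describe the true predictive distribution. Second, for continuous outcomes the proof uses the finite smoothness of the perturbation, and our stability bound weakens as $\alpha$ grows. For discrete outcomes, polynomial perturbations suffice. Third, the estimator in Proposition 5 needs uniformly accurate inputs and is not designed for speed. We make no claim of optimal rates and have not evaluated it on survey data.

## A. The Geometry of Generic Arms

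All norms are sup norms. Put $\bar v(m,c)=\bar b_0(m)-f(c)$, so that $u=u^0+\xi(c)\bar v$, where $u^0$ comes from $w^0$. We use four facts.

**(F1)** The map $u$ is $C^1$. Each of its $m$-derivatives is bounded and Lipschitz in $c$, locally uniformly in $m$, with nonrandom constants.

Indeed, $b\mapsto\bar b$ maps bounded functions into $C^\infty(\mathcal M)$. Its graph is closed because $|\bar b|\le\|b\|_\infty$, so it is continuous. Also, $\xi$ has a nonrandom $C^1$ bound.

**(F2)** Almost surely, $\bar v(M,C)\ne0$.

By (A1), $\bar b_0$ is analytic and nonconstant, so its level sets are Lebesgue-null. Now use condition 1.

**(F3)** The pair $(\xi_s(c),\nabla\xi_s(c))$ has a density. For $c\ne c'$, the pair $(\xi_s(c),\xi_s(c'))$ has a density bounded by $O(1/|c-c'|)$.

Both claims follow by conditioning on all but the affine coefficients.

**(F4)** Under (2), if $c_1,\dots,c_N$ are pairwise at least $\delta\le1$ apart, then $(\xi_s(c_i))_{i\le N}$ has a density bounded by $O(\delta^{-\alpha N})$.

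To see this, take the smallest $j$ with $2^{1-j}\le\delta$. Each $c_i$ has a level-$j$ bump equal to $1$ at $c_i$ and $0$ at the other points. Condition on the coefficients of all other terms.

Below, "almost everywhere" means for almost every $\xi$ and almost every value $(m,c)$ of $(M,C)$. The law of $(M,C)$ does not depend on $\xi$. By Fubini's theorem and (F2), we may therefore fix $(m,c)$ with $\bar v(m,c)\neq0$ and argue with probability one over $\xi$. The exceptional events are Borel, since they are built from countably many closed conditions with witnesses in compact sets.

**Lemma 1.** *Almost everywhere:*

*(i) the first $\min(S,d)$ rows of $\partial_cu(m,c)$ are linearly independent;*

*(ii) if $S=d+1$, there is $K<\infty$ with $|c'-c|\le K|u(m,c')-u(m,c)|$ for all $c'\in[0,1]^d$.*

Part (ii) is an instance of probabilistic embedding (Barański, Gutman, and Śpiewak 2020).

*Proof.* Row $s$ equals $\partial_cu_s^0+\xi_s\,\partial_c\bar v+\bar v\,\nabla\xi_s$. The rows are independent and have densities by (F3), which gives (i).

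For (ii), fix $\delta>0$. By (F3), uniformly over $|c'-c|\ge\delta$,
$$\Pr\big(|u(m,c')-u(m,c)|\le t\big)=O(t^{d+1}).$$
These points $c'$ have a $t$-net of size $O(t^{-d})$. By (F1), the probability that any of them satisfies $u(m,c')=u(m,c)$ is $O(t)$ for all small $t$, and hence zero. So $c$ is almost surely the only preimage of $u(m,c)$. The inequality now holds near $c$ by (i), and away from $c$ by compactness. ∎

The next lemma says that a polynomial curve staying close to $\Sigma$ must follow a leaf. Its use of many consecutive nodes recalls the proof of Brownian nondifferentiability by Dvoretzky, Erdős, and Kakutani (1961).

**Lemma 2 (Rigidity).** *Let $S=d+1$ and let $\xi$ be given by (2). Almost everywhere, the following holds for all integers $\ell\ge2$ and $B\ge1$ and all $e\in\mathbb Q^k$. Put $N=S\ell^2+1$ and $q=(\ell-1)/\alpha$. Let $h$ be a sufficiently small power of two. Let $p:\mathbb R\to\mathbb R^S$ be a polynomial of degree below $\ell$, with coefficients bounded by $B$, such that*
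$$|p(0)-u(m,c)|\le Bh^\ell,\qquad\operatorname{dist}\big((m+ihe,\,p(ih)),\,\Sigma\big)\le Bh^\ell\quad(1\le i\le N\ell).$$
*Then, with constants independent of $h$ and $p$,*
$$p^{(j)}(0)=\partial_e^ju(m,c)+O(h^{q-j})\qquad(0\le j<\ell),$$
*where $\partial_e$ is the derivative in $m$ along $e$.*

*Proof.* There are countably many triples $(\ell,B,e)$, so fix one. Write $m_i=m+ihe$.

*Step 1: no polynomial visits many separated contexts.* For an integer $B'$, let $\mathcal B_h$ be the event that there exist a polynomial $p$ with the stated degree and coefficient bounds, a set $H\subset\{1,\dots,N\ell\}$ of size $N$, and contexts $(c_i)_{i\in H}$, such that
$$|c_i-c|\le h^{1/2},\qquad|c_i-c_{i'}|\ge h^q\ \ (i\ne i'),\qquad|u(m_i,c_i)-p(ih)|\le B'h^\ell.\tag{5}$$

Condition on $\xi_1,\dots,\xi_d$; constants may depend on them. Write $u_{1:d}$ for the first $d$ coordinates of $u$. By Lemma 1(i) and continuity of $\partial_cu$,
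$$|c'-c''|=O\big(|u_{1:d}(m',c')-u_{1:d}(m',c'')|\big)\tag{6}$$
for $m'$ near $m$ and $c',c''$ near $c$.

Fix $H$. Divide the range of the $S\ell$ coefficients into $O(h^{-S\ell^2})$ cells of side $h^\ell$. In each cell choose, if possible, a polynomial $p^*$ and contexts $c_i^*$ satisfying (5), with the last inequality imposed only on the first $d$ coordinates. These choices do not involve $\xi_S$.

Suppose that $\mathcal B_h$ occurs with this $H$ and with $p$ in a given cell. Then the choice was possible in that cell, and (6) gives $c_i=c_i^*+O(h^\ell)$. By (F1),
$$u_S(m_i,c_i^*)=p_S^*(ih)+O(h^\ell)\qquad(i\in H).$$
Since $|\bar v|$ is bounded away from zero near $(m,c)$, this confines $(\xi_S(c_i^*))_{i\in H}$ to a fixed box of side $O(h^\ell)$. By (F4), the probability of this is $O(h^{(\ell-\alpha q)N})=O(h^N)$.

Summing over cells and over $H$ gives
$$\Pr(\mathcal B_h\mid\xi_1,\dots,\xi_d)=O(h^{N-S\ell^2})=O(h).$$
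By the Borel–Cantelli lemma, almost surely and for every $B'$, the event $\mathcal B_h$ fails for all small dyadic $h$.

*Step 2: interpolation.* Let $p$ satisfy the hypotheses. By (F1), there are contexts $c_i$ with $u(m_i,c_i)=p(ih)+O(h^\ell)$ for all $i\le N\ell$. Then $u(m,c_i)=u(m,c)+O(h)$, so $c_i=c+O(h)$ by Lemma 1(ii).

By Step 1, a maximal $h^q$-separated subset of these contexts has fewer than $N$ members. Some member $c^\circ$ is therefore within $h^q$ of $c_i$ for at least $\ell$ indices $i$.

Let $T$ be the Taylor polynomial of degree $\ell-1$ of $t\mapsto u(m+te,c^\circ)$. Since $q<\ell$, we have $(p-T)(ih)=O(h^q)$ at those indices. Lagrange interpolation in the variable $t/h$ gives
$$p^{(j)}(0)=\partial_e^ju(m,c^\circ)+O(h^{q-j}).$$
Taking $j=0$ and applying Lemma 1(ii) shows that $c^\circ=c+O(h^q)$. By (F1), we may replace $c^\circ$ by $c$. ∎

## B. Proof of Theorem 2

### Part (a)

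First let $S=d+1$. Fix $\xi$ outside the null sets in Appendix A and below; these do not depend on the rival. Let $(C',w')$ be any explanation, and put $u'(m,c')=\int w'(y,c')\,\Pi_m(dy)$. Then $u(M,C)=L=u'(M,C')$ almost surely. We claim that
$$u(\cdot,C)=u'(\cdot,C')\ \text{ on }\mathcal M,\quad\text{almost surely.}\tag{7}$$

*Proof of (7) under (2).* Fix $\ell$ and $e$. For each $c'$, let
$$E_{c'}=\{m:(m,u'(m,c'))\in\Sigma\}.$$
Almost surely $M\in E_{C'}$. Translation is continuous in $L^1_{\rm loc}$. So along a subsequence of dyadic $h$, the functions $\mathbf 1_{E_{c'}}(\cdot+ihe)$, $i\le N\ell$, converge to $\mathbf 1_{E_{c'}}$ Lebesgue-almost everywhere.

Because $M$ has a density given $C'$, it follows that almost surely there are infinitely many dyadic $h$ with $M+ihe\in E_{C'}$ for all $i\le N\ell$. For these $h$, the Taylor polynomial of degree $\ell-1$ of $t\mapsto u'(M+te,C')$ satisfies the hypotheses of Lemma 2, with some $B$ independent of $h$. Letting $h\to0$ gives
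$$\partial_e^ju'(M,C')=\partial_e^ju(M,C)\qquad\text{for }j<(\ell-1)/\alpha.$$
This holds almost surely for all $\ell$ and all rational $e$ at once. The two analytic functions thus have the same Taylor series at $M$. As $\mathcal M$ is connected, (7) follows.

*Proof of (7) for polynomial $\xi$ in the discrete case.* We count parameters, in the manner of Sontag (2002). Let $N_0=S(k+1)+1$, and let $\Delta$ be the number of coefficients of $\xi$. Call $(m_1,\dots,m_{N_0})$ *exceptional* if there are an affine map $F:\mathbb R^k\to\mathbb R^S$ and distinct contexts $c_i$ with
$$\bar v(m_i,c_i)\ne0,\qquad u(m_i,c_i)=F(m_i)\qquad(i\le N_0).$$

For fixed $m_i$, these equations prescribe the values $\xi(c_i)$. Polynomials of degree $N_0$ interpolate arbitrary values at $N_0$ distinct points. So locally we can solve for $N_0S$ coefficients as $C^1$ functions of the other coefficients, of $F$, and of the $c_i$. The number of free variables is
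$$\Delta-N_0S+S(k+1)+N_0d=\Delta-1.$$
A fixed tuple is therefore exceptional only for a null set of $\xi$. By Fubini's theorem, for almost every $\xi$ the exceptional tuples are Lebesgue-null.

Now draw $N_0$ images that are conditionally independent given a common value of $C'$. Their predictions have a joint density, and $u'(\cdot,C')$ is affine. By (F2), two of their true contexts must coincide almost surely. Hence the law of $C$ given $C'$ has finite support. For each of its atoms $c$, the affine maps $u(\cdot,c)$ and $u'(\cdot,C')$ agree on a set of positive Lebesgue measure, and so everywhere. This proves (7).

*Conclusion.* By (7) and (A1), almost surely $w(\cdot,C)=w'(\cdot,C')$ outside a $\Pi_M$-null set. Since $Y\mid\mathbf X\sim\Pi_M$, we get $w(Y,C)=w'(Y,C')$ almost surely. The two explanations have the same arms.

The continuous map $c\mapsto u(\cdot,c)$ has compact domain, so it has a Borel right inverse $\iota$ on its image. Lemma 1(ii) and (7) give $C=\iota(u'(\cdot,C'))$ almost surely. Thus $C$ is a function of $C'$.

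Finally, consider any further arm $s$. Its true and rival weights are now both functions of $(Y,C')$. Given $C'$, the analytic functions $u_s(\cdot,C)$ and $u_s'(\cdot,C')$ agree at $M$, which has a density. They therefore agree everywhere, and (A1) again shows that the weights agree. ∎

### Part (b)

The pair $(M,C)$ has a joint density. By Lemma 1(i), the map $(m,c)\mapsto(m,u(m,c))$ is a submersion at almost every value of $(M,C)$. Hence $(M,L)$ has a density.

Take any functions $b_s(y)$, $s=1,\dots,S$, bounded away from $0$ and $\infty$, and define
$$C_s'=L_s/\bar b_s(M),\qquad w_s'(y,c')=c_s'\,b_s(y).$$
The pair $(M,C')$ is a diffeomorphic image of $(M,L)$, so condition 1 holds. Condition 2 holds by construction, and $w_s'(Y,C')$ is bounded away from $0$ and $\infty$. The mean of arm $s$ in this explanation is
$$\mu_s(b_s)=\mathbb E\left[L_s\,\frac{\int y\,b_s(y)\,\Pi_M(dy)}{\bar b_s(M)}\right].$$

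Fix a target $a\in I$. Choose a compact interval $I_-$ of positive probability lying strictly below $a$, and let $b^-=\mathbf 1_{I_-}+\eta$. For this choice, the fraction above is a convex combination of $\mathbb E[Y\mid M,\,Y\in I_-]$ and $\mathbb E[Y\mid M]$. The weight of the second term tends to zero with $\eta$. By dominated convergence, $\mu_s(b^-)<a$ for small $\eta>0$.

In the same way we find $b^+$ with $\mu_s(b^+)>a$. By continuity, some convex combination of $b^-$ and $b^+$ gives exactly $a$. The choices for different arms are unrelated, so all of $I^S$ is attained. ∎

## C. Proof of Proposition 3

*Coordinates.* Balance means that $w_s=1+a_s(c)\{y-f(c)\}$, where $a_s=a_s^0+\xi_s$. By (F3), almost surely $a_1(c_0)\neq0$ and $(f,a_2/a_1,\dots,a_S/a_1)$ has rank $S$ at $c_0$. Extend these functions to local coordinates $c=(t,z)$, with $t=f(c)$ and $c_0=(t_0,z_0)$. Each ratio $Z_s=a_s/a_1$ is then a function of $z$.

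With $\beta=1/a_1$ and $\rho=L_1-1$, we have
$$M=t+\beta(t,z)\rho,\qquad L_s=1+Z_s\rho.$$
The triple $(t,z,\rho)$ has a density bounded away from zero near $(t_0,z_0,0)$.

*New contexts.* Put $\beta_\pm=\beta(c_0)\pm\delta$. Choose $0<\delta<|\beta(c_0)|$ small enough that $1+Z_s(y-t)/\beta_\pm>0$ near $c_0$, for $y\in\{0,1\}$ and all $s$. For small $r$, consider the region
$$\Omega_r=\{(t,t',z):|t'-t_0|<r,\ |t-t'|<r,\ |z-z_0|<r\}.$$
Let $\nu_\pm$ be the image of the measure $|\beta_\pm-\beta(t,z)|\,dt\,dt'\,dz$ on $\Omega_r$ under
$$(t,t',z)\mapsto(t,z,\rho),\qquad\rho=\frac{t-t'}{\beta_\pm-\beta(t,z)}.$$
These maps are injective. The measures $\nu_\pm$ have bounded densities and are supported near $(t_0,z_0,0)$. So for small $\eta>0$, the measure $\eta(\nu_++\nu_-)$ is at most the law of $(t,z,\rho)$.

Use the uniform variable in the image to select disjoint events $G_\pm$ on which $(t,z,\rho)$ has sub-probability law $\eta\nu_\pm$. On $G_\pm$, set
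$$C'=(\pm,t',z),\qquad w_s'=1+Z_s(y-t')/\beta_\pm.$$
Elsewhere keep the original context and weights.

*This is a balanced explanation.* On $G_\pm$ we have $M=t'+\beta_\pm\rho$, which gives condition 2. For small $r$, $\partial\rho/\partial t\neq0$ at fixed $(t',z)$, which gives condition 1 there. Off $G_\pm$, condition 1 is inherited from $C$.

For balance, note that $\rho\,d\nu_\pm$ corresponds to $\pm(t-t')\,dt\,dt'\,dz$. This integrates to zero over $t$, so each new context is balanced. The two signs cancel at each $(t,z)$, so what remains of each old context is balanced too.

*The mean changes.* If a weight has slope $a$ in $y$, then $\mathbb E[Yw_1\mid\mathbf X]=ML_1+aM(1-M)$. Hence
$$\frac{\mu_1'-\mu_1}{\eta\,|\Omega_r|}=\frac1{|\Omega_r|}\sum_\pm\int M(1-M)\Big(\frac1{\beta_\pm}-\frac1\beta\Big)\,d\nu_\pm .$$
As $r\to0$, the right side tends to
$$t_0(1-t_0)\,\delta\,\Big(\frac1{\beta_+}+\frac1{\beta_-}-\frac2{\beta(c_0)}\Big)\ne0 .$$
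So $\mu_1'\ne\mu_1$ for small $r$. ∎

## D. Proof of Proposition 5

Partition a compact box in $\mathbb R\times[0,1]^d$ into cells of side of order $n^{-1/(d+2)}$. Each cell contains no sampled $(M,C)$ with probability at most $\exp(-\gamma n^{1/(d+2)})$, for some $\gamma>0$. By the Borel–Cantelli lemma, the sample is almost surely $\epsilon_n$-dense in every such box for all large $n$.

In the Berkson case, the bounds in (F1) are uniform over $m\in\mathbb R$, because $u$ is a Gaussian convolution of bounded weights. Fix an image. Take the Taylor polynomial of degree $\ell-1$ of its leaf at $M$, and replace the constant term by $\hat L$. For large $n$, this polynomial is feasible once $B$ exceeds a constant that does not depend on the image.

Every point of the cloud is within $\epsilon_n\le h^\ell$ of $\Sigma$. So every feasible polynomial satisfies the hypotheses of Lemma 2, with $e=1$ and bound $\lceil B\rceil+2$. Therefore
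$$|\hat D-D|=O(h^{q-1})=O\big(\epsilon_n^{(q-1)/\ell}\big),\qquad\frac{q-1}{\ell}\ge\frac1\alpha-\frac2\ell .$$

Both $\hat D$ and $D$ are bounded. By exchangeability and bounded convergence,
$$\mathbb E\Big[\frac1n\sum_{i=1}^n|\hat D(\mathbf X_i)-D(\mathbf X_i)|\Big]=\mathbb E\,|\hat D(\mathbf X_1)-D(\mathbf X_1)|\to0 .$$
Also, $|\hat M\hat L_s-ML_s|\le\epsilon_n(|M|+L_s+\epsilon_n)$. The law of large numbers and (3) now give $\hat\mu_s\to\mu_s$ in probability. ∎
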